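# KALE from Two Test Functions: A Short Proof that the KALE Metrizes Weak Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Glaser, Arbel and Gretton that the KALE, a kernel relaxation of the Kullback-Leibler (KL) divergence, is a weakly continuous probability divergence that metrizes weak convergence. Evaluating the KALE objective at two explicit functions gives one chain of inequalities between the square root of the KALE and the Maximum Mean Discrepancy (MMD). This chain reduces the whole theorem to two facts about the MMD, which we also prove. The argument uses no maximizer, derivative, convex duality or subsequence extraction. It removes the moment condition of the original statement, and shows that continuity of the kernel, which that statement leaves implicit, is necessary.

## 1 Introduction

We consider the topology that the KALE (KL Approximate Lower bound Estimator) induces on probability measures. The KL is infinite for mutually singular measures, so it cannot tell whether a cloud of particles approaches a continuous target. Glaser, Arbel and Gretton [1] address this by restricting the variational formula for the KL [2] to a Reproducing Kernel Hilbert Space (RKHS) and penalizing the norm of the test function. Their Theorem 1 justifies using the result as a loss: it is weakly continuous, vanishes only at the target, and tends to zero exactly under weak convergence to the target.

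The proof in [1] studies the optimal test function. It needs a bound on the norm of that function, the Fréchet derivative of the objective, a first-order optimality condition, a Taylor expansion in the RKHS, and two arguments by contradiction along subsequences. It then quotes the theorem that the MMD metrizes weak convergence.

In this paper, we never solve the optimization problem. We bound the KALE from below by testing it on a fixed multiple of the MMD witness function. We bound it from above by shrinking an arbitrary test function $h$ to $th$. In Section 2, we state the theorem and the resulting inequality, which also gives a rate for the convergence of the KALE to half the squared MMD. All proofs are in the appendix, and none relies on a result of [1] or on a metrization theorem for kernels.

**Related work.** The metrization argument of [1] adapts that of Arbel, Zhou and Gretton [3], which draws on [4, 5]. We take two ideas from [1]: probing the objective along the MMD witness, and using $e^u\ge 1+u$, from which [1] already obtains the upper bound in (4) below.

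The closest later work is by Stein, Neumayer, Rux and Steidl [6], who streamline and extend [1] by writing MMD-regularized $f$-divergences as Moreau envelopes in the RKHS. That route first establishes lower semicontinuity of the embedded $f$-divergence, using the Banach-Alaoglu theorem, and then applies the theory of Moreau envelopes. The right half of our inequality (3) could be read off from their representation, but we get it directly in one display. Chen et al. [7] prove metrization for the $\chi^2$ analogue, which, unlike the KALE, has a closed form.

The two facts about the MMD (Lemma 2) are known [8, 9]. The first is a case of Ranga Rao's uniform convergence theorem [10]. We prove both by classical envelope and cutoff arguments, so that no work is left to a citation.

## 2 Comparing the KALE and the MMD

**Notation.** Let $\mathcal P(\mathbb R^d)$ be the set of Borel probability measures. We write $\mathbb P_n\rightharpoonup\mathbb P$ when $\int g\,d\mathbb P_n\to\int g\,d\mathbb P$ for all bounded continuous $g$. Let $k$ be a positive definite kernel on $\mathbb R^d$ whose RKHS $\mathcal H$ consists of Borel functions. We set $k_x=k(x,\cdot)$, and $\|\cdot\|$ is the norm of $\mathcal H$. With $\mu_{\mathbb P}$ the mean embedding of $\mathbb P$ (Appendix A), we set $\mathrm{MMD}(\mathbb P\|\mathbb Q)=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|$.

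**Definition 1** (KALE [1]). For $\lambda>0$,

$$
\mathrm{KALE}(\mathbb P\|\mathbb Q)=(1+\lambda)\sup_{h\in\mathcal H}\mathcal K(h,\mathbb P),\qquad 
\mathcal K(h,\mathbb P)=1+\int h\,d\mathbb P-\int e^h\,d\mathbb Q-\frac\lambda2\|h\|^2. \tag{1}
$$

It is convenient to work with the normalized square root

$$
D(\mathbb P\|\mathbb Q)=\Big(\tfrac{2}{1+\lambda}\,\mathrm{KALE}(\mathbb P\|\mathbb Q)\Big)^{1/2}, \tag{2}
$$

which makes sense because $\mathcal K(0,\mathbb P)=0$.

**Mathematical assumptions.** There is one standing assumption.

**Assumption 1** (Boundedness). $\sup_x k(x,x)\le K$ for some $K>0$.

We call $k$ *universal* if every compactly supported continuous function is a uniform limit of elements of $\mathcal H$. This includes all $c_0$-universal kernels [11], those for which $\mathcal H$ is a dense subspace of $C_0(\mathbb R^d)$. Appendix E shows that the metrization claim is false if universality only means approximation on compact sets, or separation of finite signed measures.

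**The topology of the KALE.** The following is Theorem 1 of [1], without its moment condition and with the role of continuity made explicit.

**Theorem 1** (Topological properties of the KALE). *Let $\lambda>0$ and let Assumption 1 hold.*

*(i) If $k$ is continuous, then $\mathbb P_n\rightharpoonup\mathbb P$ implies $\mathrm{KALE}(\mathbb P_n\|\mathbb Q)\to\mathrm{KALE}(\mathbb P\|\mathbb Q)$ for every $\mathbb Q$.*

*(ii) If $k$ is universal, then the KALE is a probability divergence: it is nonnegative, and zero exactly when $\mathbb P=\mathbb Q$. If $k$ is also continuous, the KALE metrizes the weak topology on all of $\mathcal P(\mathbb R^d)$. In particular,*

$$\mathrm{KALE}(\mathbb P_n\|\mathbb Q)\to0\iff\mathbb P_n\rightharpoonup\mathbb Q.$$

*(iii) If $k$ is not continuous, both weak continuity and metrization fail, already for Dirac measures.*

The statement in [1] does not list continuity of $k$, but its proof uses it through the weak continuity of the MMD. By (iii), adding it excludes no kernel for which the conclusions are true.

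Everything specific to the KALE is contained in the next lemma.

**Lemma 1.** *Under Assumption 1, for all $\mathbb P,\mathbb P',\mathbb Q\in\mathcal P(\mathbb R^d)$,*

$$
\frac{\mathrm{MMD}(\mathbb P\|\mathbb Q)}{\sqrt{\lambda+2K}}\;\le\; D(\mathbb P\|\mathbb Q)\;\le\; D(\mathbb P'\|\mathbb Q)+\frac{\mathrm{MMD}(\mathbb P\|\mathbb P')}{\sqrt\lambda}. \tag{3}
$$

*Moreover $D(\mathbb Q\|\mathbb Q)=0$, so the choice $\mathbb P'=\mathbb Q$ gives*

$$
\frac{1+\lambda}{2(\lambda+2K)}\,\mathrm{MMD}^2(\mathbb P\|\mathbb Q)\le\mathrm{KALE}(\mathbb P\|\mathbb Q)\le\frac{1+\lambda}{2\lambda}\,\mathrm{MMD}^2(\mathbb P\|\mathbb Q). \tag{4}
$$

**Interpolation between the MMD and the KL.** As a by-product we recover Proposition 1 of [1], with rates.

**Proposition 1.** *Under Assumption 1, $\mathrm{KALE}(\mathbb P\|\mathbb Q)=\frac12\mathrm{MMD}^2(\mathbb P\|\mathbb Q)+O(1/\lambda)$ as $\lambda\to\infty$, uniformly in $\mathbb P$ and $\mathbb Q$. If $\log\frac{d\mathbb P}{d\mathbb Q}\in\mathcal H$, then $\mathrm{KALE}(\mathbb P\|\mathbb Q)=\mathrm{KL}(\mathbb P\|\mathbb Q)+O(\lambda)$ as $\lambda\to0$.*

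## 3 Discussion and further work

We have derived the topological properties of the KALE from the single chain (3). Its proof uses only that $\rho(u)=e^u-1-u$ is convex, nonnegative, and at most $u^2$ on $[-1,1]$. It therefore also covers the regularized $\chi^2$ divergence of [7], where $\rho(u)=u^2/4$ and $\lambda$ is rescaled.

We have not revisited the propositions of [1] on the gradient flow. By (4), the KALE and the squared MMD agree up to constants at each fixed $\lambda$. A natural next step is to compare their Wasserstein gradients, since the experiments of [1] show that the two flows behave differently.

# Appendix

Appendix A collects the elementary facts we use. Appendix B proves Lemma 1 and Theorem 1, and Appendix C proves Proposition 1. Appendix D proves the auxiliary lemma on the MMD, independently of B and C. Appendix E gives the counterexample for weaker notions of universality.

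## A Mathematical Background

The reproducing property gives $|h(x)|=|\langle h,k_x\rangle|\le\sqrt K\|h\|$. By the Riesz representation theorem, each $\mathbb P$ therefore has a mean embedding $\mu_{\mathbb P}\in\mathcal H$ with

$$\int h\,d\mathbb P=\langle h,\mu_{\mathbb P}\rangle\quad\text{for all }h\in\mathcal H,\qquad\|\mu_{\mathbb P}\|\le\sqrt K.$$

With $\rho(u)=e^u-1-u$, the objective (1) becomes

$$
\mathcal K(h,\mathbb P)=\langle h,\mu_{\mathbb P}-\mu_{\mathbb Q}\rangle-\int\rho(h)\,d\mathbb Q-\frac\lambda2\|h\|^2. \tag{5}
$$

The function $\rho$ is convex and nonnegative, with $\rho(0)=0$. Its power series gives $\rho(u)\le(e-2)u^2\le u^2$ for $|u|\le1$.

## B Proof of Theorem 1

**Proof of Lemma 1.**

*Left inequality.* Put $f=\mu_{\mathbb P}-\mu_{\mathbb Q}$ and take $h=f/(\lambda+2K)$. Since $|f(x)|\le\sqrt K\|f\|\le2K$, we have $|h|\le1$, and hence $\rho(h)\le h^2\le K\|h\|^2$. By (5),

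$$
D(\mathbb P\|\mathbb Q)^2\ge2\mathcal K(h,\mathbb P)\ge2\langle h,f\rangle-(\lambda+2K)\|h\|^2=\frac{\|f\|^2}{\lambda+2K}.
$$

*Right inequality.* Put $a=D(\mathbb P'\|\mathbb Q)$, which we may assume finite, and $b=\mathrm{MMD}(\mathbb P\|\mathbb P')/\sqrt\lambda$. Let $h\in\mathcal H$ and $0<t<1$. Convexity gives $\rho(th)\le t\rho(h)$. Using (5) and then completing the square,

$$
2\mathcal K(h,\mathbb P)-\frac2t\,\mathcal K(th,\mathbb P')\le2\langle h,\mu_{\mathbb P}-\mu_{\mathbb P'}\rangle-(1-t)\lambda\|h\|^2\le\frac{b^2}{1-t}.
$$

Since $2\mathcal K(th,\mathbb P')\le a^2$, taking the supremum over $h$ and then the infimum over $t$ yields

$$D(\mathbb P\|\mathbb Q)^2\le\inf_{0<t<1}\Big(\frac{a^2}t+\frac{b^2}{1-t}\Big)=(a+b)^2.$$

The infimum is attained at $t=a/(a+b)$ if $ab>0$, and is a limit at an endpoint otherwise.

Finally, (5) and $\rho\ge0$ give $\mathcal K(h,\mathbb Q)\le0$ for all $h$, so $D(\mathbb Q\|\mathbb Q)=0$. ∎

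**Proof of (i).** By (4), $D$ is finite. Applying the right inequality of (3) in both directions,

$$|D(\mathbb P_n\|\mathbb Q)-D(\mathbb P\|\mathbb Q)|\le\mathrm{MMD}(\mathbb P_n\|\mathbb P)/\sqrt\lambda.$$

The right side tends to $0$ by Lemma 2(a). ∎

**Proof of (ii).** By (4), the KALE is nonnegative and vanishes when $\mathbb P=\mathbb Q$. Also by (4),

$$\mathrm{KALE}(\mathbb P_n\|\mathbb Q)\to0\iff\mathrm{MMD}(\mathbb P_n\|\mathbb Q)\to0.$$

The latter implies $\mathbb P_n\rightharpoonup\mathbb Q$ by Lemma 2(b). For the constant sequence $\mathbb P_n=\mathbb P$, this shows that $\mathrm{KALE}(\mathbb P\|\mathbb Q)=0$ forces $\mathbb P=\mathbb Q$. If $k$ is continuous, Lemma 2(a) gives the converse implication, which proves the stated equivalence.

The weak topology is metrizable [12, Theorem 11.3.3], so it is determined by its convergent sequences. The sets $\{\mathbb P:\mathrm{KALE}(\mathbb P\|\mathbb Q)<\varepsilon\}$ thus form a base of weak neighbourhoods of $\mathbb Q$. ∎

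**Proof of (iii).** Let $x_n\to x$, so that $\delta_{x_n}\rightharpoonup\delta_x$. Either property gives $\mathrm{KALE}(\delta_{x_n}\|\delta_x)\to0$, and then $\|k_{x_n}-k_x\|\to0$ by (4). So either property makes $k(x,y)=\langle k_x,k_y\rangle$ continuous. ∎

## C Proof of Proposition 1

The first claim follows from (4) and $\mathrm{MMD}^2\le4K$. For the second, let $h_0=\log\frac{d\mathbb P}{d\mathbb Q}$. Then

$$\mathcal K(h,\mathbb P)+\frac\lambda2\|h\|^2=1+\int\big(he^{h_0}-e^h\big)\,d\mathbb Q.$$

The integrand is pointwise largest at $h=h_0$, where the right side equals $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Hence

$$\mathrm{KL}(\mathbb P\|\mathbb Q)-\frac\lambda2\|h_0\|^2\le\frac{\mathrm{KALE}(\mathbb P\|\mathbb Q)}{1+\lambda}\le\mathrm{KL}(\mathbb P\|\mathbb Q).\qquad∎$$

## D Auxiliary Lemma

**Lemma 2.** *Let Assumption 1 hold.*

*(a) If $k$ is continuous and $\mathbb P_n\rightharpoonup\mathbb P$, then $\mathrm{MMD}(\mathbb P_n\|\mathbb P)\to0$.*

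*(b) If $k$ is universal and $\mathrm{MMD}(\mathbb P_n\|\mathbb P)\to0$, then $\mathbb P_n\rightharpoonup\mathbb P$.*

*Proof.* (a) Let $f_n=\mu_{\mathbb P_n}-\mu_{\mathbb P}$. Each $k_x$ is bounded and continuous, so $f_n(x)=\int k_x\,d(\mathbb P_n-\mathbb P)\to0$. The envelopes $g_m=\sup_{n\ge m}|f_n|$ are therefore bounded by $2K$ and decrease pointwise to $0$. They are continuous, because

$$|g_m(x)-g_m(y)|\le2\sqrt K\,\|k_x-k_y\|=2\sqrt K\,\big(k(x,x)-2k(x,y)+k(y,y)\big)^{1/2}.$$

For $n\ge m$,

$$\|f_n\|^2=\int f_n\,d(\mathbb P_n-\mathbb P)\le\int g_m\,d(\mathbb P_n+\mathbb P)\xrightarrow[n\to\infty]{}2\int g_m\,d\mathbb P.$$

The last integral tends to $0$ as $m\to\infty$, by dominated convergence.

(b) For $\varphi$ continuous with compact support and any $h\in\mathcal H$,

$$\Big|\int\varphi\,d(\mathbb P_n-\mathbb P)\Big|\le2\sup|\varphi-h|+\|h\|\,\mathrm{MMD}(\mathbb P_n\|\mathbb P).$$

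Universality then gives $\int\varphi\,d\mathbb P_n\to\int\varphi\,d\mathbb P$. Now let $g$ be continuous with $|g|\le1$, and let $\chi:\mathbb R^d\to[0,1]$ be continuous with compact support. Taking $\varphi=g\chi$ and $\varphi=\chi$, and using that all the measures have mass one,

$$\Big|\int g\,d(\mathbb P_n-\mathbb P)\Big|\le\Big|\int g\chi\,d(\mathbb P_n-\mathbb P)\Big|+\int(1-\chi)\,d(\mathbb P_n+\mathbb P)\xrightarrow[n\to\infty]{}2\int(1-\chi)\,d\mathbb P.$$

The limit is arbitrarily small when $\chi=1$ on a large enough ball. ∎

## E Weaker Notions of Universality

This appendix is not used in the proof of Theorem 1. It gives an explicit instance of a phenomenon established for the MMD in [9]. Let

$$T(x)=\frac{(x,|x|^2)}{1+|x|^4}\in\mathbb R^{d+1},\qquad k(x,y)=e^{-|T(x)-T(y)|^2}.$$

The map $T$ is continuous. It is also injective: it vanishes only at $0$, and elsewhere it determines $x/|x|^2$. Since $\nu(S)=T_\#\nu(T(S))$ for compact $S$, a nonzero finite signed measure $\nu$ has a nonzero image $T_\#\nu$.

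The Gaussian kernel separates finite signed measures, because its Fourier transform is positive. Hence $k$ does too, and by the Hahn-Banach theorem $\mathcal H$ is dense in $C(S)$ for every compact $S$.

However, $\mathrm{MMD}^2(\delta_x\|\delta_0)=2-2e^{-|T(x)|^2}\to0$ as $|x|\to\infty$. By (4), $\mathrm{KALE}(\delta_x\|\delta_0)\to0$, although $\delta_x$ does not converge weakly to $\delta_0$. Metrization thus fails for this bounded continuous kernel, even among measures with finite first moments. The divergence property survives: by (4), it holds exactly when the MMD separates probability measures.
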